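# A short proof of the asymptotic distribution of principal component scores for pervasive, high-dimensional eigenvectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Plots of principal component scores can be informative even when the sample eigenvectors are inconsistent. Hellton and Thoresen explained this by finding the limiting distribution of the ratio between sample and population scores, when the sample size is fixed and the leading eigenvalues are proportional to the dimension. We give a short, self-contained proof of their theorem under its original $\rho$-mixing and eigenvalue conditions. The normalized sample scores are columns of an orthogonal matrix of fixed size, so they have limit points. One variance bound shows that every limit point yields a singular value decomposition of the scaled population scores, and this is the theorem. The proof needs no limit for the sample eigenvalues, no perturbation theorem and no expansion of the sample eigenvectors. It also covers tied eigenvalues.

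**Keywords:** Asymptotic distribution, High-dimensional data, Principal component scores, Singular value decomposition, Spiked covariance model.

## 1 Introduction

Principal component analysis (PCA) summarizes many variables by a few scores per observation. In genomics and similar fields, these scores are routinely plotted although the number of variables $p$ is far larger than the sample size $n$. The sample eigenvectors are then in general inconsistent (Paul, 2007; Johnstone and Lu, 2009), so the plots need a separate justification.

Hellton and Thoresen (2014, Theorem 1) supplied one for pervasive signals, whose eigenvalues grow linearly in $p$. They showed that the ratio of a sample score to the corresponding population score tends to a sum of two terms. One is shared by all observations, and the other comes from the remaining spiked components.

The purpose of this paper is to simplify the proof. Earlier arguments first establish limits for sample eigenvalues and eigenvectors, and then compute the scores from them. We instead pass to the limit in the equations that define the scores.

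Section 2 fixes the notation and describes the earlier proofs. Section 3 states and proves the theorem. Section 4 draws the consequence for score plots and discusses signs and ties.

## 2 Principal component analysis

### 2.1 Methods and notation

The columns of the $p\times n$ data matrix $X$ are independent copies of a centered random vector with covariance matrix $\Sigma$. Let $\lambda_1\ge\dots\ge\lambda_p$ and $v_1,\dots,v_p$ be the eigenvalues and orthonormal eigenvectors of $\Sigma$. Let $d_1\ge\dots\ge d_p$ and $\hat v_1,\dots,\hat v_p$ be those of $\hat\Sigma=XX^T/n$. Eigenvectors are always chosen measurably.

The standardized population and sample scores are the $n$-vectors

$$
z_k=\frac{X^Tv_k}{\sqrt{\lambda_k}},\qquad \hat z_j=\frac{X^T\hat v_j}{\sqrt{d_j}},
$$

with entries $z_{ik}$ and $\hat z_{ij}$ for observation $i$. Components with eigenvalue zero are left out. Each $z_{ik}$ has mean zero and variance one, and the vectors $\hat z_j/\sqrt n$ are orthonormal. Since $\sum_j\hat v_j\hat v_j^T=I_p=\sum_kv_kv_k^T$, we have

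$$
\sum_j d_j\,\hat z_j\hat z_j^T \;=\; X^TX \;=\; \sum_k\lambda_k\, z_kz_k^T. \tag{1}
$$

### 2.2 Brief summary of earlier results

The use of the $n\times n$ Gram matrix $X^TX$, with $n$ fixed and $p\to\infty$, goes back at least to Connor and Korajczyk (1986). Jung and Marron (2009, Theorem 1) proved a law of large numbers for this matrix under $\rho$-mixing. Building on it, Jung et al. (2012) obtained the limits of the sample eigenvalues and eigenvectors when the spikes are linear in $p$.

Shen et al. (2012) studied score ratios for spikes growing faster than $p$, and Hellton and Thoresen (2014, 2017) treated the linear case. The latter proof imports three limits: the law of large numbers, the limit of the sample eigenvalues and the limit of the Gram eigenvectors. It expands each sample score over all $p$ population components, inserts these limits, and finally cancels a factor containing the noise level.

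A version for unstandardized scores, assuming independent components, is given by Jung et al. (2018, Theorem 4). The shortest earlier derivation we know, and the closest to ours, is indicated by Jung (2022, Section 2.3 of the arXiv version), also for independent components. He avoids the expansion by noting that sample scores are rescaled right singular vectors of $X$. He then applies two results quoted from the supplement of Jung et al. (2018), one for the eigenvalues and one for the Gram eigenvectors. Bernstein et al. (2026) use a related reduction, through the limiting Gram matrix and a second, smaller Gram matrix, to study eigenvector errors in factor models.

We keep two ingredients of this work: the singular vector observation, which is the left half of (1), and the law of large numbers, which we prove by the usual second moment estimate. The separate limit results for eigenvalues and eigenvectors are no longer needed. In their place we use the classical device of extracting a convergent subsequence and identifying its limit, familiar from consistency proofs and from elementary proofs that eigenvectors are continuous.

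## 3 Asymptotic results

Throughout, $n$ and the number of spikes $m\ge1$ are fixed, and $p\to\infty$.

**Condition 1.** The fourth moments $\mathrm E z_{ik}^4$ are bounded by a constant $M$, and the score vectors are $\rho$-mixing. That is, there are numbers $\rho(L)\to0$ such that $|\operatorname{cor}(f,g)|\le\rho(L)$ for all $k$ and all square integrable $f=f(z_1,\dots,z_k)$ and $g=g(z_{k+L},\dots,z_p)$. Neither $M$ nor $\rho$ depends on $p$.

**Condition 2.** The non-spiked eigenvalues satisfy

$$
\frac{\sum_{k>m}\lambda_k^2}{\left(\sum_{k>m}\lambda_k\right)^2}\to0,\qquad \frac1p\sum_{k>m}\lambda_k\to\tau^2<\infty .
$$

**Assumption 1** (Linearity). For $k\le m$ we have $\lambda_k=\sigma_k^2p$, where $\sigma_1\ge\dots\ge\sigma_m>0$.

Put

$$
\tilde Z=[\sigma_1z_1,\dots,\sigma_mz_m],\qquad W=\tilde Z^T\tilde Z .
$$

Write $\phi_j(W)$ for the $j$th largest eigenvalue of $W$, and $v_j(W)$ for a corresponding unit eigenvector, with entries $v_{jk}(W)$. Define

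$$
R_j=\sqrt{\frac n{\phi_j(W)}}\;\sigma_jv_{jj}(W),\qquad
\varepsilon_{ij}=\sqrt{\frac n{\phi_j(W)}}\sum_{k\le m,\;k\ne j}\sigma_k\frac{z_{ik}}{z_{ij}}\,v_{jk}(W).
$$

For these expressions to define a limiting distribution, the law of $\tilde Z$ must not depend on $p$ and the denominators must not vanish. Both requirements are implicit in the original statement. We therefore assume the first, and let $j\le m$ range over the components for which $\phi_j(W)$ and the $z_{ij}$ are almost surely non-zero.

**Theorem 1.** *Suppose that Conditions 1 and 2 and Assumption 1 hold.*

*(i) (Hellton and Thoresen, 2014.) Let $\phi_j(W)$ be almost surely simple, so that $v_j(W)$ is determined up to sign. Then, jointly for $i=1,\dots,n$ and all such $j$,*

$$
\left|\frac{\hat z_{ij}}{z_{ij}}\right|\xrightarrow{d}\left|R_j+\varepsilon_{ij}\right| .
$$

*If the sign of $\hat v_j$ is chosen so that $\hat z_j^T\tilde Zv_j(W)\ge0$, then, again jointly,*

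$$
\frac{\hat z_{ij}}{z_{ij}}\xrightarrow{d}R_j+\varepsilon_{ij}. \tag{2}
$$

*(ii) If ties are allowed, every sequence of dimensions tending to infinity has a subsequence along which (2) holds jointly, for a suitable, possibly randomized, choice of orthonormal eigenvectors $v_j(W)$.*

**Remark 1.** Part (i) applies to every $j\le m$ if $n\ge m$ and the spiked scores have a joint density, for instance if they are normal. This is so even when some $\sigma_k$ are equal. Indeed, the $z_{ij}$, the determinant of $W$ and the discriminant of its characteristic polynomial are non-zero polynomials in the entries of $\tilde Z$.

**Remark 2.** The original statement has an absolute value on the left side only. For each pair $(i,j)$, that form follows from (i) by giving $v_j(W)$ the sign that makes the right side non-negative. Its "finite fourth moments" are read as uniformly bounded, as in Jung and Marron (2009). Section 4 and the Appendix show that the conventions on signs, ties and moments cannot be dropped.

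Besides elementary inequalities, the proof uses three textbook facts about random vectors in a Euclidean space (van der Vaart, 1998, Section 2.1):

- A sequence that is bounded in probability has a subsequence converging in distribution.
- A closed set that has probability one along the sequence has probability one in the limit.
- Convergence in distribution is preserved by maps that are almost surely continuous at the limit.

**Proof of Theorem 1.**

*Step 1: The defining equations.* For $k>m$ put $a_k=\lambda_k/p$, and let

$$
t=\sum_{k>m}a_k,\qquad N=\sum_{k>m}a_k\,(z_kz_k^T-I_n).
$$

The right half of (1) reads $X^TX/p=\tilde Z\tilde Z^T+N+tI_n$.

Complete $\hat z_1/\sqrt n,\ \hat z_2/\sqrt n,\dots$ to an orthogonal matrix $\hat U=[\hat u_1,\dots,\hat u_n]$. The scores in the theorem are among these vectors, because $\phi_j(W)>0$ gives $\operatorname{rank}X\ge\operatorname{rank}\tilde Z\ge j$. By the left half of (1), $\hat U^TX^TX\hat U$ is diagonal with non-increasing diagonal entries. Dividing by $p$ and subtracting $tI_n$ preserves this property, so

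$$
\hat U^T(\tilde Z\tilde Z^T+N)\,\hat U\quad\text{is diagonal with non-increasing diagonal entries.} \tag{3}
$$

*Step 2: $N\to0$ in probability.* Fix $i,h\le n$ and put $y_k=z_{ik}z_{hk}$. Then $N_{ih}=\sum_{k>m}a_k(y_k-\mathrm Ey_k)$ and $\operatorname{var}y_k\le M$. Hence $\operatorname{cov}(y_k,y_l)$ is always at most $M$, and is at most $M\rho(L)$ when $|k-l|\ge L$. Using $a_ka_l\le(a_k^2+a_l^2)/2$ for the pairs with $|k-l|<L$, we get

$$
\mathrm EN_{ih}^2\le 2LM\sum_{k>m}a_k^2+M\rho(L)\,t^2 .
$$

By Condition 2 the right side tends to $M\rho(L)\tau^4$, which is arbitrarily small for large $L$.

*Step 3: The limit.* The matrix $\hat U$ is bounded, and the joint law of $\tilde Z$ and the $v_j(W)$ is fixed. So every sequence of dimensions has a subsequence along which

$$
\big(\tilde Z,\,(v_j(W))_j,\,N,\,\hat U\big)\xrightarrow{d}\big(\tilde Z,\,(v_j(W))_j,\,0,\,U\big)
$$

for some random matrix $U=[u_1,\dots,u_n]$.

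Orthogonality and (3) are closed conditions. Thus, almost surely, $U$ is orthogonal and the vectors $w_k=\tilde Z^Tu_k$ are mutually orthogonal with non-increasing lengths. From $UU^T=I_n$ we obtain

$$
\tilde Z=\sum_{k=1}^nu_kw_k^T,\qquad W=\sum_{k=1}^nw_kw_k^T .
$$

The second sum is a spectral decomposition. Hence $\|w_j\|^2=\phi_j(W)$, and $v_j^*=w_j/\|w_j\|$ is a corresponding unit eigenvector. The first sum gives

$$
\tilde Zv_j^*=\sqrt{\phi_j(W)}\;u_j. \tag{4}
$$

Since $\hat z_j=\sqrt n\,\hat u_j$, it follows that, jointly along the subsequence,

$$
\frac{\hat z_{ij}}{z_{ij}}\xrightarrow{d}\sqrt{\frac n{\phi_j(W)}}\sum_{k=1}^m\sigma_k\frac{z_{ik}}{z_{ij}}\,v^*_{jk}.
$$

With $v_j^*$ as the eigenvector, the term $k=j$ is $R_j$ and the other terms sum to $\varepsilon_{ij}$. This proves (ii).

For (i), choose the signs of the $\hat v_j$ as stated. Simplicity gives $v_j^*=\pm v_j(W)$. The closed condition $\hat u_j^T\tilde Zv_j(W)\ge0$ becomes $w_j^Tv_j(W)\ge0$ in the limit, so the sign is plus. The limit law is therefore the same for all subsequences, which proves (2). Taking absolute values removes the dependence on the signs. $\square$

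## 4 Implications for score plots

Suppose that the eigenvalues of $W$ are almost surely simple and positive, and choose the signs as in Theorem 1(i). Note that $\phi_j(W)=\|\tilde Zv_j(W)\|^2$. By (4), every subsequential limit in distribution of the following difference is zero, so

$$
[\hat z_1,\dots,\hat z_m]-\tilde Z\,[v_1(W),\dots,v_m(W)]\,\operatorname{diag}\!\left(\sqrt{n/\phi_j(W)}\right)\to0\quad\text{in probability.}
$$

This gives the joint form of the result in Hellton and Thoresen (2017), and does not require $z_{ij}\ne0$. Asymptotically, the sample score plot arises from the rows of $\tilde Z$ by one orthogonal transformation followed by a rescaling of the axes.

The proof also shows why the noise level $\tau^2$ is absent from the limit. The mean contribution of the non-spiked components is a multiple of the identity, and it is removed exactly in (3), before any limit is taken.

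Two examples explain the treatment of signs and ties in Theorem 1.

**Example 1** (Signs). Let $n=m=2$, with normal scores. At

$$
\tilde Z=\begin{bmatrix}1&2\\-1&2\end{bmatrix}
$$

we have $W=\operatorname{diag}(2,8)$ and $\tilde Zv_1(W)=\pm(2,2)^T$, while $z_{11}>0>z_{21}$. So $R_1+\varepsilon_{11}$ and $R_1+\varepsilon_{21}$ have opposite signs. The same holds on a neighborhood of this matrix, which has positive probability. Hence no single sign of $v_1(W)$ makes both quantities limits of absolute values.

**Example 2** (Ties). Let $n=m=2$, $\sigma_1=\sigma_2=1$ and $\lambda_k=1$ for $k>2$. Take all scores independent, with the spiked scores uniform on $\{-1,1\}$.

Suppose first that the non-spiked scores are also uniform on $\{-1,1\}$. Then $X^TX$ has equal diagonal entries, and for odd $p$ its off-diagonal entry is odd and hence non-zero. Its eigenvectors are proportional to $(1,\pm1)^T$, so $|\hat z_{11}/z_{11}|=1$.

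Suppose instead that the non-spiked scores are standard normal. With probability $1/2$ we have $\tilde Z\tilde Z^T=W=2I_2$. Given this event, the law of $X^TX$ is rotation invariant, so $|\hat z_{11}/z_{11}|$ is distributed as $\sqrt2\,|\cos\theta|$ with $\theta$ uniform on $[0,2\pi]$.

The two models have the same $\tilde Z$ but cannot have the same limit. Under ties, the eigenvectors in Theorem 1(ii) therefore cannot be prescribed in advance.

## 5 Conclusion

The theorem of Hellton and Thoresen follows from the identity (1), one variance bound and the compactness of the set of orthogonal $n\times n$ matrices. Once the noise matrix has vanished, the equations defining the sample scores are those of a singular value decomposition of $\tilde Z$. The eigenvalues of $W$, its eigenvectors and the limiting scores are then read off together. The argument is qualitative; for rates of convergence under stronger assumptions, see Jung et al. (2018) and Jung (2022).

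## Appendix

*Finite but unbounded fourth moments do not suffice.* Let $n=2$, $m=1$, $\sigma_1=1$ and $\lambda_k=1$ for $k>1$. Take independent scores, where $z_{ik}$ equals each of $\pm\sqrt k$ with probability $1/(2k)$ and is zero otherwise. Then $\mathrm Ez_{ik}^4=k$, and all hypotheses other than the uniform bound hold. Here $|R_1|=1$ and $\varepsilon_{i1}=0$, so the conclusion of the theorem would be $|\hat z_{i1}|\to1$ in probability for $i=1,2$.

Put $G=X^TX/p$. As $\hat z_1$ is an eigenvector of $G$,

$$
(G_{11}-G_{22})\,\hat z_{11}\hat z_{21}=G_{12}\,(\hat z_{11}^2-\hat z_{21}^2).
$$

Since $\mathrm E|G_{12}|\le2$, the conclusion would force $G_{11}-G_{22}\to0$ in probability.

Now let $p$ be divisible by 8, and consider three independent events:

- $z_{1k}\ne0$ for some $p/2<k\le p$, which has probability $1/2$;
- $z_{2k}=0$ for all $p/8<k\le p$, which has probability $1/8$;
- $\sum_{2\le k\le p/8}z_{2k}^2\le p/4$, which has probability at least $1/2$ by Markov's inequality.

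Together they imply $G_{11}-G_{22}\ge1/4$. This inequality thus has probability at least $1/32$, a contradiction.
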